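# A SHORT PROOF OF STRONG DUALITY FOR CONVEX VECTOR PROGRAMS, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a differentiable convex vector program, a properly efficient point at which a constraint qualification holds yields an efficient solution of Weir's Wolfe-type dual with the same objective value. This solution is properly efficient when the dual weights are held fixed, or are bounded below by a sufficiently small positive constant. We prove this with one elementary inequality and one application of Farkas' lemma. Weir's theorem, as printed, asserts proper efficiency with the positive weights unrestricted. Two examples show that this assertion is false.

*Mathematics subject classification*: primary 90C29; secondary 90C46.
*Keywords*: vector programming, proper efficiency, Wolfe duality, Farkas' lemma.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R^m$ be differentiable, and consider the program

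$(PV)$  minimize $f(x)$ subject to $g(x)\le 0$.

Vector inequalities are read componentwise, $\nabla f$ is the Jacobian matrix, and $e=(1,\dots,1)^t$. A feasible $x_0$ is *efficient* if no feasible $x$ has $f(x)\le f(x_0)$ and $f(x)\ne f(x_0)$. Following Geoffrion [3], an efficient $x_0$ is *properly efficient*, with constant $M>0$, if for each feasible $x$ and each $i$ with $f_i(x)<f_i(x_0)$ there is a $j$ with $f_j(x)>f_j(x_0)$ and

$$f_i(x_0)-f_i(x)\le M\,\bigl(f_j(x)-f_j(x_0)\bigr).$$

For a maximization problem these definitions are applied to the negative of the objective.

The duality theory of the scalar convex case is due to Wolfe [12]. Weir [11] extended it to $(PV)$ by means of the dual

$(DV)$  maximize $\phi(u,y)=f(u)+y^tg(u)e$

    subject to $\lambda^t\nabla f(u)+y^t\nabla g(u)=0,\quad y\ge0,\quad \lambda>0,\quad \lambda^te=1$.

His main result [11, Theorems 2.4 and 2.5] concerns convex $f$ and $g$. It states that weak duality holds, and that a properly efficient $x_0$ satisfying a constraint qualification extends to a properly efficient solution $(x_0,\lambda,y)$ of $(DV)$ with value $f(x_0)$.

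The last assertion needs a correction. Weir's argument compares $(x_0,\lambda,y)$ only with dual points having the same $\lambda$, so it proves proper efficiency *with $\lambda$ held fixed*. In $(DV)$, however, $\lambda$ is a variable, and on that reading the assertion is false (Section 4). We know of no earlier record of this failure. Later treatments, such as that of Boţ and Grad [2], work with efficient dual solutions.

Two routes to the fixed-weight theorem are available in the literature. Weir combines both directions of Geoffrion's scalarization theorem with Wolfe's scalar theorem. The harder direction of the former applies a convex theorem of the alternative to each objective, and the latter rests on the Kuhn-Tucker theorem. The shortest other route known to us first passes from Geoffrion's proper efficiency to that of Kuhn and Tucker [6], by contradiction and extraction of subsequences [3]. It then applies a linear theorem of the alternative, and returns to proper efficiency by Geoffrion's sufficiency theorem, another argument by contradiction.

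Here proper efficiency is written as the single inequality $\min d+M\max d\ge0$, which serves for both the primal and the dual. For the primal it can be differentiated directly, and Farkas' lemma then gives all the multipliers at once. For the dual it is a one-line consequence of weak duality. No scalarization theorem, scalar duality theorem or second notion of proper efficiency is needed. We obtain the fixed-weight theorem in full, and also proper efficiency among all dual points whose weights are at least $1/(k(1+M))$.

The ingredients have precedents. Lemma 2.1 is the inequality form of a cone characterization given by Weidner [10, Proposition 6]. Apart from its explicit bound, Lemma 2.2 is the multiplier rule of [6] and [3]. In its proof, the combination of a mean and a maximum is the augmented Tchebycheff function of Steuer and Choo [9], and the device of adding Farkas multipliers to uniform weights appears, for example, in Kesarwani and Dutta [5, Theorem 2.5]. The weak duality arguments are those of [12], [8] and [11]. Our contribution is the shortened proof, the corrected statement and the counterexamples.

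## 2. Duality for convex programs

We begin with the constraint qualification and two lemmas, neither of which assumes convexity.

DEFINITION. Let $x_0$ be feasible and let $A=\{l: g_l(x_0)=0\}$. *Condition* (A) holds at $x_0$ if every $z$ with $\nabla g_l(x_0)z\le0$ for all $l\in A$ is a limit

$$z=\lim_{\nu\to\infty}(x_\nu-x_0)/t_\nu,\qquad x_\nu\ \text{feasible},\quad t_\nu>0,\quad t_\nu\to0 .$$

This is the qualification of Abadie [1]. It covers every qualification allowed in Weir's theorem; see Remark 2.5(i).

The only result quoted in the proofs of Lemmas 2.1 and 2.2 and Theorems 2.3 and 2.4 is *Farkas' lemma* [7, Chapter 2]: if $c^tw\ge0$ for every $w$ satisfying $a_1^tw\le0,\dots,a_N^tw\le0$, then $c+\sum_j\mu_ja_j=0$ for some $\mu\ge0$.

Write $\min d$ and $\max d$ for the least and greatest components of $d\in\mathbb R^k$.

LEMMA 2.1. *A feasible $x_0$ is properly efficient with constant $M$ if and only if*

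$$\min d+M\max d\ge0 \tag{1}$$

*for every $d=f(x)-f(x_0)$ with $x$ feasible. The same holds for any vector maximization problem, with the difference taken in the opposite order.*

PROOF. If $\min d\ge0$, the definition asks nothing of $x$, and (1) holds. If $\min d<0$, it asks that $\max d>0$ and that each negative $d_i$ satisfy $-d_i\le Md_j$ for some $j$. It suffices to test the least $d_i$ against the greatest $d_j$, so these requirements amount to (1). ∎

LEMMA 2.2. *Let $x_0$ be properly efficient for $(PV)$ with constant $M$, let* (A) *hold at $x_0$, and put $\varepsilon=1/(k(1+M))$. Then there are $\lambda\ge\varepsilon e$ and $y\ge0$ with $\lambda^te=1$ and*

$$\lambda^t\nabla f(x_0)+y^t\nabla g(x_0)=0,\qquad y_l\,g_l(x_0)=0\quad(l=1,\dots,m). \tag{2}$$

PROOF. Let $(z,s)\in\mathbb R^n\times\mathbb R$ satisfy the linear system

$$\nabla f(x_0)z-se\le0,\qquad \nabla g_l(x_0)z\le0\quad(l\in A),$$

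and take $x_\nu,t_\nu$ from (A). The vectors $(f(x_\nu)-f(x_0))/t_\nu$ satisfy (1), hence so does their limit $d=\nabla f(x_0)z$. Since $\min d\le e^td/k$ and $\max d\le s$,

$$\tfrac1k\,e^t\nabla f(x_0)z+Ms\ge0 .$$

By Farkas' lemma there are $\mu\ge0$ and $\eta\ge0$, with $\eta_l=0$ for $l\notin A$, such that

$$\bigl(\tfrac1k e+\mu\bigr)^t\nabla f(x_0)+\eta^t\nabla g(x_0)=0,\qquad \mu^te=M .$$

Take $\lambda=(\tfrac1k e+\mu)/(1+M)$ and $y=\eta/(1+M)$. ∎

THEOREM 2.3. (Weak Duality). *Let $f$ and $g$ be convex. If $x$ is feasible for $(PV)$ and $(u,\mu,v)$ is feasible for $(DV)$, then*

$$\mu^t\bigl(f(x)-\phi(u,v)\bigr)\ge0. \tag{3}$$

*In particular, since $\mu>0$, the inequality $f(x)\le\phi(u,v)$ forces $f(x)=\phi(u,v)$.*

PROOF. The convex function $L=\mu^tf+v^tg$ has zero gradient at $u$. Hence $\mu^tf(x)\ge L(x)\ge L(u)=\mu^t\phi(u,v)$. ∎

For $\delta>0$, let $(DV_\delta)$ denote $(DV)$ with the additional constraint that every weight is at least $\delta$.

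THEOREM 2.4. (Strong Duality). *Let $f$ and $g$ be convex, let $x_0$ be properly efficient for $(PV)$ with constant $M$, and let* (A) *hold at $x_0$. Put $\varepsilon=1/(k(1+M))$. Then $(DV)$ has a feasible point $(x_0,\lambda,y)$ with $\lambda\ge\varepsilon e$ and $\phi(x_0,y)=f(x_0)$. This point is*

(a) *efficient for $(DV)$;*

(b) *properly efficient for $(DV_\delta)$, with constant $(1-\delta)/\delta$, whenever $0<\delta\le\varepsilon$;*

(c) *properly efficient for $(DV)$ with the weight vector held fixed at $\lambda$.*

PROOF. Take $\lambda,y$ from Lemma 2.2. By (2), the point $(x_0,\lambda,y)$ is dual feasible and has value $f(x_0)$. Theorem 2.3 with $x=x_0$ gives (a).

Let $(u,\mu,v)$ be feasible for $(DV_\delta)$ and put $d=f(x_0)-\phi(u,v)$. The average $\mu^td$ gives weight at least $\delta$ to the least component of $d$, so by (3)

$$0\le\mu^td\le\delta\min d+(1-\delta)\max d .$$

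Dividing by $\delta$ and applying Lemma 2.1 gives (b). Fixing the weight vector at $\lambda$ selects a subset of the feasible set of $(DV_\varepsilon)$, so (c) follows. ∎

REMARK 2.5. (i) The Kuhn-Tucker constraint qualification supplies a feasible arc leaving $x_0$ in the direction $z$, and so implies (A) at once. For convex $g$, condition (A) follows from *any* qualification that guarantees Kuhn-Tucker multipliers for all linear objectives minimized at $x_0$, and hence from each of those in [7]. This is standard (compare Gould and Tolle [4]), and the reason is as follows.

Let $T$ be the closure of the convex cone $\{(x-x_0)/t: x\text{ feasible},\ t>0\}$. Replacing $x$ by $x_0+\theta(x-x_0)$ and $t$ by $\theta t$, with $\theta>0$ small, shows that every element of $T$ is a limit of the kind required in (A). If $z\notin T$, there is a $c$ with $c^tz<0$ and $c^tw\ge0$ on $T$. Then $x_0$ minimizes $c^tx$ over the feasible set, so $c^t=-\sum_{l\in A}y_l\nabla g_l(x_0)$ with $y_l\ge0$. Thus $\nabla g_l(x_0)z>0$ for some $l\in A$, which proves (A).

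(ii) Part (c) is what the proof in [11] establishes. To reach the printed statement, that proof applies Geoffrion's sufficiency theorem to $(DV)$. This would require $(x_0,\lambda,y)$ to maximize $\lambda^t\phi$ over all dual feasible points, whereas Wolfe's theorem covers only those with weight vector $\lambda$.

## 3. Duality for nonconvex programs

Lemma 2.2 also gives the nonconvex theorems of [11], which assert only efficiency of the dual solution. It is enough to treat the most general pair, which is modelled on that of Mond and Weir [8]. With $h:\mathbb R^n\to\mathbb R^q$ differentiable, consider

$(PEV)$  minimize $f(x)$ subject to $g(x)\le0,\ h(x)=0$.

Partition the indices of $g$ into sets $I_0,\dots,I_r$ and those of $h$ into sets $J_0,\dots,J_r$, empty sets being allowed. For multipliers $y$ and $w$ put

$$c_\alpha=\sum_{i\in I_\alpha}y_ig_i+\sum_{j\in J_\alpha}w_jh_j\qquad(\alpha=0,\dots,r).$$

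The dual, in the variables $(u,\lambda,y,w)$, is

$(DEV)$  maximize $f(u)+c_0(u)e$

    subject to $\lambda^t\nabla f(u)+\sum_{\alpha=0}^r\nabla c_\alpha(u)=0,\quad c_\alpha(u)\ge0\ \ (\alpha\ge1)$,

    $y\ge0,\quad\lambda>0,\quad\lambda^te=1$.

Convexity is replaced by the following hypothesis.

(H) For every dual feasible point, the functions $f_i+c_0$ are pseudoconvex and $c_1,\dots,c_r$ are quasiconvex on $\mathbb R^n$.

We use two standard facts [7, Chapter 9]. If a differentiable $\psi$ is quasiconvex or pseudoconvex on $\mathbb R^n$, then $\psi(x)\le\psi(u)$ implies $\nabla\psi(u)(x-u)\le0$. If $\psi$ is pseudoconvex, then $\psi(x)<\psi(u)$ implies $\nabla\psi(u)(x-u)<0$.

THEOREM 3.1. (Weak Duality). *Assume* (H). *If $x$ is feasible for $(PEV)$, $(u,\lambda,y,w)$ is feasible for $(DEV)$, and $f(x)\le f(u)+c_0(u)e$, then equality holds.*

PROOF. Every $c_\alpha(x)$ is nonpositive. For $\alpha\ge1$ we therefore have $c_\alpha(x)\le c_\alpha(u)$, and so $\nabla c_\alpha(u)(x-u)\le0$. If equality failed, we would have $(f_i+c_0)(x)\le(f_i+c_0)(u)$ for all $i$, strictly for some $i$. This would give $(\lambda^t\nabla f(u)+\nabla c_0(u))(x-u)<0$. The sum of these gradient inequalities contradicts the first constraint of $(DEV)$. ∎

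THEOREM 3.2. (Strong Duality). *Let $x_0$ be properly efficient for $(PEV)$. Suppose that* (A) *holds at $x_0$ for the system $g\le0$, $h\le0$, $-h\le0$, as it does under the Kuhn-Tucker constraint qualification. Then $(DEV)$ has a feasible point $(x_0,\lambda,y,w)$ with value $f(x_0)$. If* (H) *holds, this point is efficient for $(DEV)$.*

PROOF. Apply Lemma 2.2 to the stated system, and let $w$ be the multiplier of $h$ minus that of $-h$. By (2), the first dual constraint holds and every $c_\alpha(x_0)$ vanishes. This gives feasibility and the value. Efficiency is Theorem 3.1 with $x=x_0$. ∎

REMARK 3.3. These are Theorems 3.6 and 3.7 of [11]. When $h$ is absent, placing all constraints in $I_0$ gives Theorems 3.1 and 3.2 of [11], and placing them all in $I_1$ gives Theorems 3.4 and 3.5 there.

## 4. Examples

Both examples have convex objectives and linear constraints, and both satisfy Slater's condition and the Kuhn-Tucker constraint qualification. They show that "efficient" cannot be replaced by "properly efficient" in Theorem 2.4(a).

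The first is the convex example of [11, Section 5]:

$$\text{minimize }(x,x^2)^t\quad\text{subject to }x\le0 .$$

Every $x_0<0$ is properly efficient. Indeed, at a feasible $x\ne x_0$ the two objectives change in opposite directions. The ratio of gain to loss is $|x+x_0|\le2|x_0|$ if $x>x_0$, and is $1/|x+x_0|\le1/(2|x_0|)$ if $x<x_0$.

The equality constraint of $(DV)$ is $\lambda_1+2\lambda_2u+y=0$. For each $u<0$ it is satisfied by $y=0$ and $\lambda=(-2u,1)^t/(1-2u)$, so $(u,u^2)^t$ is a dual objective value. For $u<x_0$, passing from $(x_0,x_0^2)^t$ to $(u,u^2)^t$ is a gain for the dual in the second component and a loss in the first. Their ratio is

$$\frac{u^2-x_0^2}{x_0-u}=-(u+x_0)\longrightarrow\infty\qquad(u\to-\infty).$$

Hence no dual point with value $f(x_0)$ is properly efficient, and the printed form of [11, Theorem 2.5] fails at every $x_0<0$.

This computation uses only the fact that the dual attains all the values $(u,u^2)^t$ with $u<0$. Consequently no single maximization problem, however defined, can attain every properly efficient value of this primal at a properly efficient point. The dual in Theorem 2.4(b) must therefore depend on $x_0$, as it does through $M$.

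In the second example $(DV)$ has no properly efficient point at all. Consider the linear program

$$\text{minimize }(x_1,x_2)^t\quad\text{subject to }-x_1\le0,\ -x_2\le0 .$$

The origin minimizes both objectives and so is properly efficient. Dual feasibility forces $y=\lambda$, and the dual value $b=u-(\lambda^tu)e$ satisfies $\lambda^tb=0$. Thus $b=0$ or $b_1b_2<0$. Every such $b$ is attained, by taking $u=b$ and a positive weight vector $\lambda$ orthogonal to $b$.

A nonzero value is not efficient, because doubling its positive component gives a better one. The value $0$ is not properly efficient, because the values $(1,-t)^t$ with $t>0$ have the unbounded gain to loss ratio $1/t$.
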